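# On the Cost of Random Edge Failures in Robust Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversary network creation game of Chauhan, Lenzner, Melnichenko and Münn, an agent pays its expected sum of distances after a uniformly random edge has failed. We ask how much of this payment is caused by the failure.

In a 2-edge-connected network with $n$ nodes and $m$ edges, we show that the failure multiplies the distance sum of every agent by at most $1+\frac{n}{3m}\le\frac43$ in expectation. The first bound is attained for all odd $n\ge3$ and all $m\ge n$. This strengthens the four-thirds theorem of Bienstock and Győri from one well-chosen edge to a random edge, and from the total distance to each single agent.

In large 2-edge-connected networks, some agent loses a constant fraction if and only if all agents do. This happens exactly when there are $O(n)$ edges and $\Omega(n)$ of them lie in series. For $k\ge2$ random failures in $(k+1)$-edge-connected networks, the worst factor drops to $1+\Theta(1/\sqrt n)$, uniformly in $k$. Finally, the worst relative loss in Nash equilibria of the game tends to zero if and only if the edge price is $o(n^2)$.

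## 1 Introduction

A network that stays connected after a link failure may still serve its users much worse, because their traffic has to take detours. The adversary network creation game (Adv-NCG) of Chauhan, Lenzner, Melnichenko and Münn [2] captures this effect. Selfish agents buy edges, one edge is destroyed uniformly at random, and each agent pays its expected sum of distances in what remains.

An agent would pay part of this sum even if nothing failed. The rest is a surcharge due to the adversary. *How large can the surcharge be, and which networks make it large?*

Individual failures and individual destinations suggest a pessimistic answer. One failure can multiply an agent's distance sum by $\Omega(\sqrt n)$, even in a 3-edge-connected network. A random failure almost doubles the expected distance between neighbors on a long cycle. We show that averaging over both failures and destinations gives the sharp constant $4/3$, for every agent of every 2-edge-connected network. We also identify the one structure that can keep this factor away from $1$.

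### 1.1 Related Work

The Adv-NCG combines the network creation game (NCG) of Fabrikant et al. [3] with the random edge deletion of Kliemann [5]. Chauhan et al. [2] control expected distances through the diameter, which at most doubles when an edge of a 2-edge-connected network is removed. They single out the edges that lie in cuts of size two, and they show that the equilibria of the Adv-NCG and the NCG are incomparable. They do not study the ratio between an agent's distance costs with and without the adversary.

The closest earlier result comes from graph theory. Winkler [9] conjectured, and Bienstock and Győri [1] proved, that every 2-edge-connected graph has *some* edge whose removal multiplies the mean distance by at most $4/3$. The constant, and the role of the cycle as the extremal example, come from this work. Its statement does not bound the cost in the Adv-NCG, where an agent cannot choose the failing edge and cares only about its own distances. Our comparison is with that statement, and we make no claim about what else the proof in [1] may yield. The opposite extreme, removal of the most harmful edge, was studied by Favaron, Kouider and Mahéo [4].

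We use two standard tools: ear decompositions, which go back to Robbins [8], and the repair of a shortest path tree by one swap edge, as in Nardelli, Proietti and Widmayer [6]. The total detour $X_G(u,v)$ defined below is also the overpayment of the shortest path mechanism of Nisan and Ronen [7] with unit costs.

### 1.2 Model and Notation

A network $G=(V,E)$ is an undirected loopless multigraph with $n\ge2$ nodes and $m$ edges. Two parallel edges form a cycle. We write $d_G(u,v)$ for the distance and, following [2],
$$\delta_G(u)=\sum_{v\in V}d_G(u,v),\qquad \mathit{dist}_G(u)=\frac1m\sum_{e\in E}\delta_{G-e}(u).$$

In the Adv-NCG with edge price $\alpha$, each agent $u\in V$ chooses a multiset $S_u$ of other nodes and buys one edge to each entry. Its cost is $\alpha|S_u|+\mathit{dist}_G(u)$, which is infinite unless $G$ is 2-edge-connected. In the NCG its cost is $\alpha|S_u|+\delta_G(u)$.

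A network with edge ownership is a *Nash equilibrium* (NE) if no agent can lower its cost by changing its strategy. Every NE of the Adv-NCG is 2-edge-connected, since an agent can always buy two edges to everyone else.

For 2-edge-connected $G$, which implies $m\ge n$, the **surcharge** of agent $u$ is
$$\sigma_G(u)=\frac{\mathit{dist}_G(u)}{\delta_G(u)}-1 .$$
The *total detour* from $u$ to $v$ is
$$X_G(u,v)=\sum_{e\in E}\bigl(d_{G-e}(u,v)-d_G(u,v)\bigr).$$
For any fixed shortest $u$–$v$ path, only the edges of that path contribute to this sum. By definition,
$$\sigma_G(u)=\frac{1}{m\,\delta_G(u)}\sum_{v\in V}X_G(u,v).\tag{1}$$

Two edges are *in series* if they lie on exactly the same cycles. This is an equivalence relation, and $\tau(G)$ denotes the size of its largest class.

In a 2-edge-connected network, distinct edges $e,f$ are in series if and only if $\{e,f\}$ is a cut. Indeed, a cycle meets every cut in an even number of edges. Conversely, if all cycles through $f$ contain $e$, then $f$ is a bridge of $G-e$. Thus the *2-cut-edges* of [2] are the edges whose class has size at least two, and $\tau(G)=1$ means that $G$ is 3-edge-connected.

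### 1.3 Our Contribution

In Section 2 we prove that $\sigma_G(u)\le \frac n{3m}$ for every agent of every 2-edge-connected network. For each $n\ge5$, the cycle is the unique network with the largest surcharge.

In Section 3 we bound the surcharge from both sides in terms of $\tau=\tau(G)$. The upper bound has order $\sqrt{\tau/n}$ in sparse networks, and this order is best possible. Together, the bounds characterize the networks with non-vanishing surcharge. We also show that a constant relative loss is special to a single failure. Networks that survive any $k\ge2$ failures lose only a fraction $O(1/\sqrt n)$ to $k$ random failures, and this is tight for every $k$.

In Section 4 we show that a constant surcharge appears in equilibrium exactly when $\alpha$ is at least of order $n^2$.

## 2 The Four-Thirds Bound

Our goal is the inequality $3\sum_vX_G(u,v)\le n\,\delta_G(u)$. We will grow the network from $u$. Adding a node at distance $d$ raises the right-hand side by about $\delta_G(u)+nd$, so we first compare the detour to a single node with this quantity.

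### 2.1 A Single Destination

**Lemma 1.** *Let $G$ be 2-edge-connected, let $u,v\in V$, and put $d=d_G(u,v)$ and $h=\max_w d_G(u,w)$. Then*

*(a) $X_G(u,v)\le d(2h-d)$;*

*(b) $3X_G(u,v)\le\delta_G(u)+nd$.*

*Proof.* We may assume $d\ge1$.

(a) Fix a breadth-first search tree $T$ rooted at $u$, and let $u=w_0,\dots,w_d=v$ be the tree path to $v$. Suppose that the tree edge $w_{j-1}w_j$ fails. It is not a bridge, so another edge $xy$ joins a node $x$ outside the subtree of $w_j$ to a node $y$ inside it.

Walk in $T$ from $u$ to $x$, cross to $y$, climb to $w_j$, and descend to $v$. This walk avoids the failed edge and has length at most $h+1+(h-j)+(d-j)$. Therefore
$$X_G(u,v)\le\sum_{j=1}^d(2h+1-2j)=d(2h-d).$$

(b) First suppose that $G$ has no cut node. Then $u$ and $v$ lie on a common cycle, which has at most $n$ edges. Both of its $u$–$v$ arcs have length at least $d$, and hence at most $n-d$. Every failure spares one arc, so
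$$X_G(u,v)\le d(n-2d).$$
Adding twice the bound from (a) gives
$$3X_G(u,v)\le nd+4d(h-d)\le nd+h^2 .$$
As there is no cut node, at least two nodes lie at each of the distances $1,\dots,h-1$ from $u$. Thus $\delta_G(u)\ge h(h-1)+h=h^2$, which proves (b) in this case.

In general, let $B_1,\dots,B_t$ be the blocks used by a shortest $u$–$v$ path. Suppose the path enters $B_i$ at $z_{i-1}$ and leaves it at $z_i$, where $z_0=u$ and $z_t=v$. Every $u$–$v$ path traverses these blocks through the same nodes $z_i$, so
$$X_G(u,v)=\sum_{i=1}^tX_{B_i}(z_{i-1},z_i).$$
Each block is 2-edge-connected and has no cut node. The first case yields
$$3X_G(u,v)\le \sum_{i=1}^t\delta_{B_i}(z_{i-1})+nd.$$
The sets $V(B_i)\setminus\{z_{i-1}\}$ are disjoint, and $d_{B_i}(z_{i-1},w)\le d_G(u,w)$ for $w\in V(B_i)$. Hence the last sum is at most $\delta_G(u)$. ∎

### 2.2 All Destinations

Summing Lemma 1(b) over $v$ gives twice the bound we want. We recover the factor two by applying the lemma only to the part of the network that has been built so far.

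**Theorem 1.** *Every agent $u$ of a 2-edge-connected network $G$ satisfies*
$$\mathit{dist}_G(u)\le\Bigl(1+\frac n{3m}\Bigr)\delta_G(u)\le\frac43\,\delta_G(u).$$

*Proof.* Fix a breadth-first search tree $T$ rooted at $u$, and write $\ell(v)=d_G(u,v)$. Call a subgraph $H$ *closed* if it is 2-edge-connected or consists of $u$ alone, and it contains the tree path from $u$ to each of its nodes. In a closed subgraph, $d_H(u,v)=\ell(v)$. Define
$$\Phi(H)=|V(H)|\,\delta_H(u)-3\sum_{v\in V(H)}X_H(u,v).$$

The single node $u$ has $\Phi=0$. We show that every closed, non-spanning $H$ extends to a closed $H'$ with more nodes and $\Phi(H')\ge\Phi(H)$. This eventually gives a spanning closed $H$ with $\Phi(H)\ge0$. For this $H$ we have $\delta_H(u)=\delta_G(u)$ and $X_G(u,v)\le X_H(u,v)$, so the theorem follows from (1).

*Choosing an ear.* Take a node $w\notin V(H)$ whose parent $a$ lies in $H$. The subtree $T_w$ is disjoint from $H$. Since the tree edge $aw$ is not a bridge, some non-tree edge $xy$ has $x\in T_w$ and $y\notin T_w$. Let $b$ be the last node of $H$ on the tree path from $u$ to $y$.

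Obtain $H'$ by adding the tree path from $a$ to $x$, the edge $xy$, and the tree path from $b$ to $y$. The new nodes of the first path lie in $T_w$, and those of the second do not. We have therefore added an ear, possibly with $a=b$, and $H'$ is closed.

Let the two tree paths have $p$ and $q$ new nodes. From now on their roles are symmetric, so we assume $p\ge q\ge0$. Put
$$s=\ell(a),\quad t=\ell(b),\quad \varepsilon=\ell(y)-\ell(x)\in\{-1,0,1\},$$
$$N=|V(H)|,\quad S=\delta_H(u),\quad r=p+q,\quad P=\tfrac{p(p+1)}2,\quad Q=\tfrac{q(q+1)}2 .$$
Since $\ell(x)=s+p$ and $\ell(y)=t+q$, we have
$$p-q+\varepsilon=t-s.\tag{2}$$
Moreover, $H'$ has $N+r$ nodes and $\delta_{H'}(u)=S+ps+qt+P+Q$.

*Bounding the detours.* The total detours to old nodes do not increase. Let $v_i$ be the $i$-th new node on the path from $a$ to $x$, so that $\ell(v_i)=s+i$.

If an edge on the tree path from $u$ to $a$ fails, we reach $a$ within $H$ and continue to $v_i$. These failures contribute at most $X_H(u,a)$ in total.

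If one of the $i$ edges between $a$ and $v_i$ fails, we follow the tree to $y$, cross to $x$, and climb to $v_i$. This takes $(s+p+\varepsilon)+1+(p-i)$ steps. Hence
$$X_{H'}(u,v_i)\le X_H(u,a)+i\,(2p+1+\varepsilon-2i).$$
Using $\sum_{i\le p} i^2=P(2p+1)/3$, we get
$$3\sum_{i=1}^pX_{H'}(u,v_i)\le 3p\,X_H(u,a)+P(2p+1+3\varepsilon).$$
The corresponding bound for the other side of the ear is $3q\,X_H(u,b)+Q(2q+1-3\varepsilon)$.

*The change of $\Phi$.* Lemma 1(b), applied to $H$, gives
$$\eta:=S+Ns-3X_H(u,a)\ge0\qquad\text{and}\qquad 3X_H(u,b)\le S+Nt.$$
Both statements are trivial if $H$ is a single node. Consequently,
$$\begin{aligned}
\Phi(H')-\Phi(H)\ge{}&(N+r)(S+ps+qt+P+Q)-NS\\
&-p(S+Ns-\eta)-q(S+Nt)\\
&-P(2p+1+3\varepsilon)-Q(2q+1-3\varepsilon)\\
={}&p\eta+r(ps+qt)+(N-1)(P+Q)-(p-q+3\varepsilon)(P-Q).
\end{aligned}$$
We have $N-1\ge t$ and $P+Q\ge P-Q\ge0$. By (2), $p-q+3\varepsilon=t-s+2\varepsilon$. Thus
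$$\Phi(H')-\Phi(H)\ge p\eta+rps+(s-2\varepsilon)(P-Q).\tag{3}$$

The last term can be negative only if $\varepsilon=1$ and $s\le1$. For these two cases, note that $P-Q=(q+1)+\dots+p\le p(p-q)$.

- If $\varepsilon=1$ and $s=1$, then $rps\ge p(p-q)\ge P-Q$.
- If $\varepsilon=1$ and $s=0$, then $a=u$, so $\eta=S$. The tree path to $b$ shows that $S\ge t(t+1)/2\ge2(t-1)$, and $t-1=p-q$ by (2). Hence $p\eta\ge2(P-Q)$.

So the right-hand side of (3) is nonnegative in every case. ∎

We now turn to tightness. On the cycle $C_n$, each of the $i$ edges leading to a node at distance $i<n/2$ causes a detour of $n-2i$. Therefore $\delta_{C_n}(u)=\lfloor n^2/4\rfloor$ and
$$\sum_vX_{C_n}(u,v)=2\sum_{1\le i<n/2}i(n-2i)=\begin{cases}n(n^2-1)/12,&n\text{ odd},\\ n(n^2-4)/12,&n\text{ even}.\end{cases}\tag{4}$$

**Corollary 1.** *The bound $\sigma_G(u)\le\frac n{3m}$ is attained for all odd $n\ge3$ and all $m\ge n$. For $n\ge5$, the largest surcharge in a 2-edge-connected network on $n$ nodes is $\frac13$ if $n$ is odd and $\frac13(1-\frac4{n^2})$ if $n$ is even. Only the cycle attains it.*

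*Proof.* In an odd cycle, add $m-n$ copies of the edge opposite to $u$. This changes neither $\delta_G(u)$ nor any $X_G(u,v)$, so (1) and (4) give the first claim.

The stated maxima are the surcharges in $C_n$. Every other 2-edge-connected network has $m\ge n+1$, and $\frac n{n+1}<1-\frac4{n^2}$ for $n\ge5$. ∎

**Remark 1.** Summing Theorem 1 over all agents shows that a random edge deletion multiplies the mean distance by at most $1+\frac n{3m}$ in expectation. Some edge does at least as well as the average, which gives the theorem of [1] quoted above.

## 3 The Structure of Vulnerable Networks

In a cycle, all edges are in series. We now show that a large surcharge always requires many edges in series.

### 3.1 Relation between Series Classes and the Surcharge

For an edge $e$, let $c(e)$ be the distance between its endpoints in $G-e$. Deleting $e$ increases any distance by at most $c(e)$. The next lemma rests on the observation that long bypasses for different series classes need different nodes, all of which contribute to $\delta_G(u)$.

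**Lemma 2.** *Let $G$ be 2-edge-connected, and let $A\subseteq E$ contain at most $\tau\ge1$ edges from each series class. Fix $u\in V$ and a shortest $u$–$v$ path $P_v$ for every $v$. Then*
$$\sum_{v\in V}\ \sum_{e\in A\cap P_v}c(e)\le12\sqrt{\tau n}\;\delta_G(u).$$

*Proof.* Write $\delta=\delta_G(u)$. Fix $v$ and a real number $L>0$. Let $e_1,\dots,e_j$ be the edges of $A\cap P_v$ with $c(e)\ge L$, in order from $u$. We claim that
$$j\le36\,\tau\delta/L^2.\tag{5}$$

Assume $j\ge1$. Removing these edges splits $P_v$ into segments $I_0,\dots,I_j$, with $u\in I_0$. Grow a breadth-first search forest from all nodes of $P_v$ simultaneously. Each node $z$ then has a root $\pi(z)$ on $P_v$, and its depth $\rho(z)$ is its distance from $P_v$. The regions $R_i=\{z:\pi(z)\in I_i\}$ partition $V$.

Call $i\in\{1,\dots,j\}$ *good* if some edge not on $P_v$ leaves $R_i$. The index $j$ is good, since $e_j$ is not a bridge. If $i<j$ is not good, then $\{e_i,e_{i+1}\}$ is a cut, so these two edges are in series. Splitting the sequence $e_1,\dots,e_j$ after each good index therefore produces runs of length at most $\tau$. Hence there are at least $j/\tau$ good indices.

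Let $i$ be good, with an edge $xy$ not on $P_v$ such that $x\in R_i$ and $y\notin R_i$. Put $\rho=\rho(x)$, so that $\rho(y)\le\rho+1$. The two forest paths and $xy$ form a walk from $\pi(x)$ to $\pi(y)$ of length at most $2\rho+2$, and this walk uses no edge of $P_v$.

The part of $P_v$ between $\pi(x)$ and $\pi(y)$ is a shortest path, so its length is also at most $2\rho+2$. It contains one of $e_1,\dots,e_j$, and the remainder of the resulting closed walk bypasses that edge. Thus $L\le4\rho+3$.

The forest path from $\pi(x)$ to $x$ lies in $R_i$. Each of its nodes $z$ satisfies $d_G(u,z)\ge\rho(z)$, and $\pi(x)\neq u$. Therefore
$$\sum_{z\in R_i}d_G(u,z)\ge1+\frac{\rho(\rho+1)}2\ge\frac{(4\rho+3)^2}{36}\ge\frac{L^2}{36},$$
where the middle inequality is equivalent to $2\rho^2-6\rho+27\ge0$. Summing over the good indices proves (5).

We also have $j\le d_G(u,v)$. Integrating over $L$ gives
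$$\sum_{e\in A\cap P_v}c(e)\le\int_0^\infty\min\Bigl\{d_G(u,v),\frac{36\tau\delta}{L^2}\Bigr\}\,dL=12\sqrt{\tau\delta\,d_G(u,v)}.$$
Finally, $\sum_v\sqrt{d_G(u,v)}\le\sqrt{n\delta}$ by the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *Let $G$ be 2-edge-connected and let $\tau=\tau(G)$. Every agent $u$ satisfies*
$$\frac{\tau(\tau^2-4)}{6mn^2}\le\sigma_G(u)\le\frac{12\sqrt{\tau n}}m\le12\sqrt{\frac\tau n}.$$

*Proof.* The upper bounds follow from (1), Lemma 2 with $A=E$, and $m\ge n$.

For the lower bound we may assume $\tau\ge3$. Let $K$ be a series class of size $\tau$, and let $C$ be a cycle containing it. Then $C-K$ consists of $\tau$ paths, some of which may be single nodes. No two of them are connected in $G-K$. Otherwise a shortest connection between two of them, together with an arc of $C$, would form a cycle containing some but not all edges of $K$.

Thus the components of $G-K$ form a ring $B_0,B_1,\dots,B_\tau=B_0$. We number them so that $u\in B_0$, and let $f_i\in K$ join $B_{i-1}$ to $B_i$.

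For $1\le i<\tau$, let $v_i$ be the endpoint of $f_i$ in $B_i$. The edges of $K$ on a $u$–$v_i$ path are either exactly $f_1,\dots,f_i$ or exactly $f_{i+1},\dots,f_\tau$. Let $a_i$ and $b_i$ be the minimum lengths of paths of these two types, and put $D_i=b_i-a_i$. Deleting an edge of $K$ destroys all paths of one type, so
$$X_G(u,v_i)\ge\min\{i,\tau-i\}\,|D_i|.$$

For $1\le i\le\tau-2$, a path of the first type to $v_{i+1}$ passes through $v_i$, and a path of the second type to $v_i$ passes through $v_{i+1}$. Hence $a_{i+1}\ge a_i+1$ and $b_i\ge b_{i+1}+1$, which gives $D_i-D_{i+1}\ge2$. For $1\le i<\tau/2$ we obtain
$$X_G(u,v_i)+X_G(u,v_{\tau-i})\ge i\,(D_i-D_{\tau-i})\ge2i(\tau-2i).$$
By the summation in (4), $\sum_vX_G(u,v)\ge\tau(\tau^2-4)/12$. Now use (1) and $\delta_G(u)\le n^2/2$. ∎

**Remark 2.** Apply Lemma 2 to the set of edges that are not 2-cut-edges. It shows that in every 2-edge-connected network, these edges together contribute at most $12/\sqrt n$ to any agent's surcharge.

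Our bounds imply that a constant surcharge cannot be confined to a few agents.

**Corollary 2.** *For a sequence of 2-edge-connected networks with $n\to\infty$, the following are equivalent:*

1. $\max_u\sigma_G(u)=\Omega(1)$;
2. $m=O(n)$ *and* $\tau(G)=\Omega(n)$;
3. $\min_u\sigma_G(u)=\Omega(1)$.

*Proof.* If $\sigma_G(u)\ge\gamma>0$, then $m\le n/(3\gamma)$ by Theorem 1 and $\tau(G)\ge\gamma^2n/144$ by Theorem 2. So the first statement implies the second. The second implies the third by the lower bound in Theorem 2, and the third clearly implies the first. ∎

Next we show that the order $\sqrt{\tau/n}$ cannot be improved. For integers $k\ge2$ and $1\le\tau\le n/25$, put $L=\lceil2\sqrt{\tau n}\rceil$ and build a network $R(n,\tau,k)$ as follows.

- Start with a cycle $u=z_0,z_1,\dots,z_{L-1}$.
- Keep the $\tau$ edges $z_0z_1,\dots,z_{\tau-1}z_\tau$ single, and replace every other edge by $k$ parallel edges.
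- Join each of $n-L$ further nodes, called leaves, to $z_\tau$ by $k+1$ parallel edges.

We have $L\le n/2$, $L-2\tau\ge\frac85\sqrt{\tau n}$ and $L^2/4\le\tau n+L$. It follows that
$$m\le(k+1)n,\qquad \delta_G(u)\le L^2/4+(\tau+1)(n-L)\le3\tau n.\tag{6}$$
The failure of any one of the $\tau$ single edges raises the distance from $u$ to each leaf by $L-2\tau$. So it raises $\delta_G(u)$ by at least
$$(n-L)(L-2\tau)\ge\tfrac45\,n\sqrt{\tau n}.\tag{7}$$
For $\tau=1$ this is the factor $\Omega(\sqrt n)$ mentioned in the introduction.

**Proposition 1.** *For $1\le\tau\le n/25$, the network $G=R(n,\tau,2)$ is 2-edge-connected and satisfies $\tau(G)=\tau$ and $\sigma_G(u)\ge\frac1{12}\sqrt{\tau/n}$.*

*Proof.* There is no bridge, and the cuts of size two are exactly the pairs of single edges. By (6) and (7),
$$\sigma_G(u)\ge\frac{\tau}{3n}\cdot\frac{\frac45n\sqrt{\tau n}}{3\tau n}=\frac4{45}\sqrt{\frac\tau n}\ge\frac1{12}\sqrt{\frac\tau n}.\qquad∎$$

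### 3.2 Several Failures

Suppose that the adversary deletes a uniformly random set $F$ of $k$ edges. Expected distances are finite exactly when $G$ is $(k+1)$-edge-connected. For such networks, define
$$\sigma^{(k)}_G(u)=\frac{\mathbb E[\delta_{G-F}(u)]}{\delta_G(u)}-1.$$
One might expect the worst case to grow with $k$. In fact, the connectivity needed to survive two failures already makes the surcharge vanish as $n$ grows.

**Theorem 3.** *For every $k\ge2$, each agent $u$ of a $(k+1)$-edge-connected network satisfies $\sigma^{(k)}_G(u)\le72/\sqrt n$. For all $k\ge2$ and $n\ge25$, some such network has an agent with $\sigma_G^{(k)}(u)\ge1/(6\sqrt n)$.*

*Proof.* Fix shortest paths $P_v$ from $u$, and let $c_F(e)$ be the distance between the endpoints of $e$ in $G-F$. Bypassing each failed edge separately gives
$$d_{G-F}(u,v)-d_G(u,v)\le\sum_{e\in F\cap P_v}c_F(e).$$

For an edge $e$, fix a bypass of length $c(e)$ in $G-e$. Conditioned on $e\in F$, this bypass contains a failed edge with probability at most $c(e)\frac{k-1}{m-1}$. Even then $c_F(e)\le n-1$, because $G-F$ is connected. All degrees are at least $k+1$, so $2m\ge(k+1)n$, and therefore
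$$\mathbb E[c_F(e)\mid e\in F]\le c(e)\Bigl(1+\frac{(k-1)(n-1)}{m-1}\Bigr)\le3c(e).$$
Each edge fails with probability $k/m\le2/n$. Since $k\ge2$, we have $\tau(G)=1$, and Lemma 2 yields
$$\sigma^{(k)}_G(u)\le\frac2n\cdot3\cdot12\sqrt n=\frac{72}{\sqrt n}.$$

For the lower bound take $R(n,1,k)$. A cut that splits the cycle contains at least $k+1$ edges. Every other cut separates a leaf from $z_1$. So the network is $(k+1)$-edge-connected. Its single edge fails with probability $k/m\ge\frac2{3n}$, and further failures cannot shorten distances. By (6) and (7),
$$\sigma^{(k)}_G(u)\ge\frac2{3n}\cdot\frac{\frac45n\sqrt n}{3n}=\frac{8}{45\sqrt n}\ge\frac1{6\sqrt n}.\qquad∎$$

## 4 The Surcharge in Nash Equilibria

We return to a single failure and ask whether selfish agents accept vulnerable networks. Let $\sigma^*(n,\alpha)$ be the supremum of $\sigma_G(u)$ over all agents in all NE of the Adv-NCG with $n$ agents and edge price $\alpha$. We set it to $0$ if there is no NE.

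**Theorem 4.** *Let $n\ge5$ and $\alpha\ge0$.*

1. *We have $\sigma^*(n,\alpha)\le 2\sqrt{8\alpha+1}/n$.*
2. *If $\alpha\ge3n$, then $\sigma^*(n,\alpha)\ge\frac1{24}\min\{1,\alpha/n^2\}$.*
3. *If $\alpha\ge n^2/3$, then $\sigma^*(n,\alpha)$ equals the maximum in Corollary 1.*

*In particular, $\sigma^*(n,\alpha(n))\to0$ if and only if $\alpha(n)=o(n^2)$.*

*Proof.* (1) We use the shortcut argument of [2, 3] and keep track of the failure probabilities. Let $z$ be a node at maximum distance $h$ from $u$ in a NE $G$. Let $G'$ arise when $u$ buys one more edge to $z$. Since $\delta_G(u)\le \mathit{dist}_G(u)$,
$$\mathit{dist}_G(u)-\mathit{dist}_{G'}(u)\ge\frac1{m+1}\sum_{e\in E}\sum_{v\in V}\bigl(d_{G-e}(u,v)-d_{G'-e}(u,v)\bigr),$$
and all summands are nonnegative.

Fix a shortest $u$–$z$ path. For $0\le i\le(h-1)/2$, let $v$ be its node at distance $i$ from $z$. Unless $e$ is among the last $i$ edges of the path, the summand for $v$ is at least $(h-i)-(i+1)$.

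There are two edge-disjoint $u$–$z$ paths, so $m\ge2h$ and hence $\frac{m-i}{m+1}\ge\frac12$. As $G$ is a NE,
$$\alpha\ge\frac12\sum_{0\le i\le (h-1)/2}(h-1-2i)\ge\frac{h^2-1}8.$$
By Lemma 1(a) and (1), $\sigma_G(u)\le2h/m\le2\sqrt{8\alpha+1}/n$.

(2) Put $L=\min\{n,\lfloor\alpha/n\rfloor\}\ge3$. Take a cycle of length $L$ through a node $z$, and join each of the other $n-L$ nodes to $z$ by two parallel edges. Let $z$ own all its incident edges, and assign each remaining edge to either endpoint.

For every edge, the endpoint that does not own it has degree two. An agent that reduces the number of edges it buys to some node therefore leaves that node with degree at most one, and incurs infinite cost. So a deviation of finite cost can only add edges, at a price of at least $\alpha\ge nL$. After any one failure in the current network all distances are at most $L$, so such a deviation saves less than $nL$. Hence the network is a NE.

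Let $u$ be a neighbor of $z$ on the cycle. Then $\delta_G(u)\le L^2/4+2(n-L)$. By (4),
$$\sum_vX_G(u,v)\ge\frac{L(L^2-4)}{12}+(n-L)(L-2)\ge\frac{L-2}3\,\delta_G(u).$$
Since $m\le2n$ and $L\ge\frac34\min\{n,\alpha/n\}$, we get
$$\sigma_G(u)\ge\frac{L-2}{6n}\ge\frac L{18n}\ge\frac1{24}\min\Bigl\{1,\frac\alpha{n^2}\Bigr\}.$$

(3) In $C_n$, too, a deviation of finite cost can only add edges. By (4), every agent has expected distance cost $(n^2-1)/3<\alpha$. Thus $C_n$ is a NE. ∎

Although the equilibria of the NCG and the Adv-NCG are incomparable [2], a bound for each single agent lets us transfer them approximately. A network is a *$\beta$-approximate NE* if each agent's cost is at most $\beta$ times its cost after any deviation.

**Corollary 3.** *Every 2-edge-connected NE of the NCG is a $\frac43$-approximate NE of the Adv-NCG. Every NE of the Adv-NCG is a $\frac43$-approximate NE of the NCG in which agents may buy parallel edges and must keep the network 2-edge-connected.*

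*Proof.* In every network, an agent's Adv-NCG cost is at least its NCG cost. In a 2-edge-connected network it is at most $\frac43$ times its NCG cost, by Theorem 1.

For the first claim, apply the upper bound to the equilibrium and the lower bound to the deviation, noting that parallel edges never help in the unrestricted NCG. For the second claim, apply the lower bound to the equilibrium and the upper bound to the deviation. ∎

## 5 Conclusion

In a 2-edge-connected network, a random edge failure costs each agent at most one third of its distance sum in expectation. In large networks a constant relative loss occurs exactly when the network is sparse and has linearly many edges in series. It disappears under 3-edge-connectivity, and in all equilibria with subquadratic edge price.

Two quantitative questions remain. For $3n\le\alpha=o(n^2)$, Theorem 4 locates the threshold but leaves the rate between $\Omega(\alpha/n^2)$ and $O(\sqrt\alpha/n)$. We have also not optimized the constants in Section 3, and we do not know the extremal networks for two or more failures.
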